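# The Fourth-Power Cost of Exact Equivariance under Pixel-Accurate Rotations in Local Spherical CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs built from local stencils are designed to be rotation equivariant in the continuous domain, but they keep this property only approximately on a mesh. A planar CNN on a periodic grid does better: every translation, rounded to a pixel, is an exact symmetry of the discrete network. We ask whether some representation of the sphere gives the same guarantee for rotations, and at what cost.

Suppose that every rotation is matched within distance $\delta$ by a permutation of the $n$ samples under which the network is exactly equivariant. If all receptive fields have diameter at most $n^{-\eta}$ for a fixed $\eta>0$, and one of them contains $v$ samples, we prove that $n\ge c_\eta\delta^{-2}v$. This holds for every sampling and every architecture, and it is attained by giving each pixel a private copy of its receptive field. Consequently, two-dimensional stencil graphs with edge lengths and rounding error $O(\rho)$ need at least $\rho^{-4+o(1)}$ samples, whereas an ordinary mesh has $O(\rho^{-2})$. For filters with distinct weights the optimum is $\Theta(\rho^{-4})$. We find the same exponent when permutations are replaced by an orthogonal representation of $SO(3)$ that fixes constant signals: spatial accuracy $\delta$, in operator norm, costs $\Theta(\delta^{-4})$ samples.

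| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $\Omega,\ n$ | The samples and their number | $p(x)$ | The position of a sample $x$ |
| $\mu$ | Haar probability on $SO(3)$ | $Z(\gamma)$ | The rotation about the polar axis |
| $M_a$ | Multiplication by $\langle a,p(\cdot)\rangle$ | $\mathcal R_\delta(A)$ | The rotations $\delta$-realized by $A$ |
| $h$ | A bound on edge lengths | $B(x,t)$ | The samples within $t$ edges of $x$ |

Table 1: Notation. Constants $c,C>0$ depend only on their subscripts.

## Introduction

Panoramic images, climate fields and sky maps are signals on the sphere, and many tasks on them call for rotation equivariant models. Spectral networks (Cohen et al. 2018; Kondor, Lin, and Trivedi 2018) obtain equivariance through global harmonic transforms. Mesh networks use small stencils and pointwise activations, which are cheap but only approximately equivariant.

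Shen et al. (2021) analyze this error for their PDO-eS²CNN, which is built from partial differential operators (PDOs). For one layer with smooth features, mesh spacing $\rho$ and $N$ orientations, their bound is $O(\rho)+O(1/N^2)$. They identify the loss of equivariance in the discrete domain as a drawback, and suggest other representations of the sphere and better numerical methods as remedies.

In that analysis, a discrete feature map is rotated by returning to the smooth function from which it was sampled. Planar CNNs need no such step. On a periodic grid, a rounded translation permutes the pixels, and a stride-one CNN commutes with this permutation for all inputs, weights and depths. The natural goal is a representation of the sphere with the same property.

It is often said that this is impossible, because a finite rotation group either preserves an axis or has at most 60 elements. This argument does not cover rounding. Rounded rotations need not obey the group law, and they may generate an enormous permutation group. A representation may also have many samples at one position, as orientation channels and overlapping charts do. In fact the goal can be reached, and the question is its cost.

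We obtain three results.

- **A lower bound for all architectures.** Suppose that receptive fields have diameter at most $n^{-\eta}$. Exact equivariance under all rotations, rounded within $\delta$, requires $n\ge c_\eta\delta^{-2}v$ samples, where $v$ is the size of any receptive field. For planar translations, $O(\delta^{-2})$ samples suffice whatever $v$ is. On the sphere, the saving that convolution gains from overlapping receptive fields is therefore lost.
- **The exponent is four.** Two-dimensional stencil graphs at resolution $\rho$ need at least $\rho^{-4+o(1)}$ samples, and at least $c\rho^{-4}$ if the filter has distinct weights. We construct exactly equivariant ReLU networks of any depth on $O(\rho^{-4})$ samples.
- **Exact linear actions have the same cost.** An orthogonal representation of $SO(3)$ on sampled signals that fixes constants and has spatial accuracy $\delta$ needs $\delta^{-4}/500$ samples. We construct one on $O(\delta^{-4})$ samples.

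Related Work discusses earlier results, and Prior Knowledge gives the definitions. Exactly Equivariant Spherical CNNs states the lower bounds, and Implementation gives the constructions. All proofs follow the references.

## Related Work

The Icosahedral CNN (Cohen et al. 2019) and the networks of Shakerinava and Ravanbakhsh (2021) are built on the symmetries of a Platonic solid. Graph convolutions (Defferrard et al. 2020) and discrete-continuous convolutions (Ocampo, Price, and McEwen 2023) treat all rotations approximately. Cobb et al. (2021) measure the equivariance error of ReLU and reduce it by oversampling. Recently, Williamson, Jeffrey, and Whiteway (2026) give HEALPix convolutions that are exactly equivariant under band-limit assumptions, with a residual error in the nonlinear network. McEwen (2026) shows that directional kernels, an output of one fixed spin and equivariance are incompatible, which is a restriction in the continuous domain. We know of no earlier lower bound on the cost of exact equivariance over all finite samplings.

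Our reduction to graphs uses two known ideas. Permutation equivariance is a symmetry of the connection pattern (Ravanbakhsh, Schneider, and Póczos 2017), and ReLU commutes only with scaled permutations (Godfrey et al. 2022).

The closest mathematical work begins with Turing (1938), who shows that a nonabelian compact connected Lie group cannot be approximated by finite groups; see also Kazhdan (1982). Gelander (2013) and Benjamini, Finucane, and Tessera (2017) prove related results for finite homogeneous spaces and transitive graphs. We follow the latter in applying the theorem of Breuillard, Green, and Tao (2012) to a set that contains a vertex stabilizer. Those results assume an approximate group law or transitivity, and exclude the sphere. We assume neither, so examples exist, and we determine their size.

Our linear action starts from the spin matrices of the fuzzy sphere (Madore 1992). An index prevents these matrices from being close to commuting ones (Hastings and Loring 2010). We cancel it by the standard device of adding a copy of opposite sign. We then use the gradual exchange of Berg (1975), which Herrera (2022) has applied to representations of $\mathfrak{su}(2)$.

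## Prior Knowledge

### Samplings of the Sphere

A *sampling* is a finite set $\Omega$ of $n$ samples with a position map $p:\Omega\to\mathcal S^2$. We do not require $p$ to be injective or the positions to be uniform. This covers meshes, overlapping charts, and products of a mesh with channels or orientations. A signal is a vector $f\in\mathbb R^\Omega$, and a permutation acts by $(g\cdot f)(x)=f(g^{-1}x)$. Distances on the sphere are Euclidean, and matrix norms are operator norms.

### Rotations of Discrete Signals

A permutation $g$ of $\Omega$ *$\delta$-realizes* $R\in SO(3)$ if

$$|p(gx)-Rp(x)|\le\delta\qquad\text{for all }x\in\Omega.\tag{1}$$

For a set $A$ of permutations, $\mathcal R_\delta(A)$ denotes the closed set of rotations that some $g\in A$ $\delta$-realizes. We use the same notation for any finite group acting on a sampling.

More generally, let $M_a$ multiply a signal by $\langle a,p(\cdot)\rangle$. An invertible matrix $U$ *$\delta$-realizes* $R$ if

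$$\|UM_aU^{-1}-M_{Ra}\|\le\delta\qquad\text{for all unit }a\in\mathbb R^3.\tag{2}$$

For a permutation matrix, with or without a diagonal scaling, (2) is equivalent to (1). In general, (2) bounds the equivariance error of a basic pointwise operation, namely gating by a harmonic of degree one.

### Approximate Groups

We use the following result (Breuillard, Green, and Tao 2012, Theorem 1.6 with Remark 1.5).

**Structure theorem.** *For every $K$ there is a $K'$ with the following property. Let $A=A^{-1}$ be a finite subset of a group, with $1\in A$ and $|A^3|\le K|A|$. Then there are subgroups $H\triangleleft G_0$ such that $H\subset A^8$, the quotient $G_0/H$ is nilpotent of step at most $K'$, and at most $K'$ left cosets of $G_0$ cover $A$.*

## Exactly Equivariant Spherical CNNs

### Networks and Their Graphs

A network is an arbitrary map $T:\mathbb R^\Omega\to\mathbb R^{\mathcal O}$, where $\mathcal O$ is finite. The *receptive field* $F_o$ of an output $o$ is the set of samples $x$ such that changing $f(x)$ alone can change $T_o[f]$. We call $T$ *exactly equivariant* under $g$ if some permutation $g'$ of $\mathcal O$ satisfies

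$$T[g\cdot f]=g'\cdot T[f]\qquad\text{for all }f.$$

**Proposition 1.**

*(a) Join two samples if they lie in a common receptive field. If $T$ is exactly equivariant under $g$, then $g$ is an automorphism of this graph.*

*(b) Join two samples if the pooled output $\sum_oT_o$ has a nonzero mixed difference in these two coordinates. Such samples lie in a common receptive field, and every permutation leaving the pooled output invariant is an automorphism of this graph.*

*(c) An invertible matrix that commutes with ReLU is a permutation matrix times a positive diagonal matrix. If $g,g'$ are replaced by such matrices, (a) holds for the underlying permutation.*

Parts (a) and (b) assume nothing about hidden layers. Part (c) shows that permutations are forced when a ReLU network is exactly equivariant layer by layer. In that case $\Omega$ may be any hidden layer, and only the next layer needs to be local.

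### The Lower Bound

From now on $G$ is a group of automorphisms of a graph on $\Omega$, and $|p(x)-p(y)|\le h$ for every edge $xy$.

**Theorem 1.** *Let $\eta,\delta>0$ and $x\in\Omega$. If an integer $t\ge1$ satisfies $th\le n^{-\eta}$, then*

$$\mu(\mathcal R_\delta(G))\le C_\eta\,\frac{\delta^2n}{|B(x,t)|}.$$

*In particular, suppose that all receptive fields of a network have diameter at most $n^{-\eta}$, and that every rotation is $\delta$-realized by a permutation under which it is exactly equivariant. Then*

$$n\ge c_\eta\,\delta^{-2}\max_o|F_o|.$$

Some locality is necessary. Global average pooling is invariant under all permutations, and its receptive field is all of $\Omega$.

The next bound needs no locality, but it depends on how many symmetries fix a sample.

**Theorem 2.** *Suppose that the connected component of $x$ has $m$ samples, and that the elements of $G$ fixing $x$ induce $s$ different permutations of this component. Then, for all $\delta>0$,*

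$$\mu(\mathcal R_\delta(G))\le Cn\left(\frac{\delta^2}{m}+s\,\delta^4\right).$$

We say that a filter $W\in\mathbb R^{\Omega\times\Omega}$ has *distinct weights* if the nonzero off-diagonal entries are distinct within each row and within each column. A generic planar convolution is an example. Join $x\ne y$ when $W_{xy}$ or $W_{yx}$ is nonzero, and let $G$ consist of the permutations commuting with $W$. An element of $G$ that fixes a sample then fixes its neighbors, so $s=1$.

### Pixel-Accurate Rotations

On an ordinary mesh of spacing $\rho$, about $t^2$ samples lie within $t$ edges of a given one. This property alone forces the fourth power.

**Corollary 1.** *Let $\lambda\ge1$ and $0<\rho,\varepsilon<1$. Suppose that edges have length at most $\lambda\rho$, and that some $x$ satisfies $|B(x,t)|\ge t^2/\lambda$ for all integers $1\le t\le1/\rho$. With $s$ as in Theorem 2,*

$$\mu(\mathcal R_{\lambda\rho}(G))\le\min\{C_{\lambda,\varepsilon}\,n\rho^{4-\varepsilon},\ C_\lambda\,sn\rho^4\}.$$

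*If all rotations are $\lambda\rho$-realized, then $n\ge c_{\lambda,\varepsilon}\rho^{-4+\varepsilon}$ and $n\ge c_\lambda\rho^{-4}/s$.*

Thus the usual budget of $O(\rho^{-2})$ samples realizes at most a fraction $\rho^{2-o(1)}$ of the rotations. Even $N=O(1/\rho)$ orientations per vertex realize a vanishing fraction.

### Exact Linear Actions

One may instead keep the group law and allow a rotation to mix samples. Pointwise operations are then only approximately equivariant, as measured by (2).

**Theorem 3.** *Let $\pi$ be a continuous orthogonal representation of $SO(3)$ on $\mathbb R^\Omega$ that fixes a nonzero signal, for instance the constant one. If $\pi(R)$ $\delta$-realizes $R$ for every $R$, then $n\ge\delta^{-4}/500$.*

On a mesh with $O(\rho^{-2})$ samples, such an action has error at least of order $\sqrt\rho$. The theorem also covers inner products with positive quadrature weights, since a diagonal rescaling commutes with every $M_a$.

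## Implementation

### Private Copies of a Polar Grid

Let $0<\rho<1$, and let $k$ be an integer with $1\le k\le3/\rho$. Let $\Lambda$ be the grid with colatitudes $\rho,2\rho,\dots,k\rho$ and $8k$ equally spaced longitudes. We place one copy of $\Lambda$ around every pixel and run the same network on each copy. This resembles the tangent images of Eder et al. (2020), with one patch per pixel.

**Theorem 4.** *There is a sampling made of $O(\rho^{-2})$ rotated copies of $\Lambda$ with the following property. Let $T_0$ be any network on $\Lambda$ that is exactly equivariant under the longitude shift, and let $T$ apply $T_0$ to every copy. Then every rotation is $3\rho$-realized by a permutation under which $T$ is exactly equivariant.*

For example, $T_0$ may be a stride-one ReLU CNN of any depth with circular padding in longitude. Its weights may be anisotropic and may depend on the colatitude, as those of PDO stencils do.

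If the outputs of $T_0$ depend on all $v=8k^2$ samples, then $n=O(\rho^{-2}v)$. So Theorem 1 is sharp up to its constant whenever $k\le\rho^{-1+\varepsilon}$ for a fixed $\varepsilon>0$.

Now take $k=\lceil1/\rho\rceil$ and a five-point filter with distinct nonzero weights, padded with zeros in colatitude. Edges have length at most $\rho$, and a sample on the first ring has $|B(x,t)|\ge t^2/2$ for $t\le k$. Corollary 1 applies with $\lambda=3$ and $s=1$, while $n=O(\rho^{-4})$. So the exponent four is optimal.

### A Local Representation

**Theorem 5.** *For $0<\delta<1$, there are a sampling with $n\le C\delta^{-4}$ and a continuous orthogonal representation $\pi$ of $SO(3)$ on $\mathbb R^\Omega$ such that $\pi$ fixes constants and every $\pi(R)$ $\delta$-realizes $R$.*

## Conclusions

The exact equivariance of planar CNNs under rounded translations has a spherical counterpart. For two-dimensional stencil graphs at pixel accuracy, it requires essentially the square of the usual number of samples, whatever the mesh or the numerical method. Orthogonal actions that fix constants have the same cost.

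These results concern all discrete signals. They are consistent with small errors on smooth signals and with exact spectral layers on band-limited ones. One limitation is that the structure theorem gives no explicit value for $C_\eta$. We also do not know whether the loss $\rho^\varepsilon$ in Corollary 1 can be removed when $s$ is unbounded.

## References

Benjamini, I.; Finucane, H.; and Tessera, R. 2017. On the scaling limit of finite vertex transitive graphs with large diameter. *Combinatorica* 37.

Berg, I. D. 1975. On approximation of normal operators by weighted shifts. *Michigan Math. J.* 21.

Breuillard, E.; Green, B.; and Tao, T. 2012. The structure of approximate groups. *Publ. Math. IHÉS* 116. arXiv:1110.5008.

Cobb, O.; et al. 2021. Efficient generalized spherical CNNs. *ICLR*.

Cohen, T.; Geiger, M.; Köhler, J.; and Welling, M. 2018. Spherical CNNs. *ICLR*.

Cohen, T.; Weiler, M.; Kicanaoglu, B.; and Welling, M. 2019. Gauge equivariant convolutional networks and the icosahedral CNN. *ICML*.

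Defferrard, M.; et al. 2020. DeepSphere: a graph-based spherical CNN. *ICLR*.

Eder, M.; et al. 2020. Tangent images for mitigating spherical distortion. *CVPR*.

Gelander, T. 2013. Limits of finite homogeneous metric spaces. *Enseign. Math.* 59.

Godfrey, C.; et al. 2022. On the symmetries of deep learning models and their internal representations. *NeurIPS*.

Hastings, M.; and Loring, T. 2010. Almost commuting matrices, localized Wannier functions, and the quantum Hall effect. *J. Math. Phys.* 51.

Herrera, D. 2022. Constructing nearby commuting matrices for reducible representations of su(2) with an application to Ogata's theorem. arXiv:2212.06012.

Kazhdan, D. 1982. On ε-representations. *Israel J. Math.* 43.

Kondor, R.; Lin, Z.; and Trivedi, S. 2018. Clebsch–Gordan nets. *NeurIPS*.

Madore, J. 1992. The fuzzy sphere. *Class. Quantum Grav.* 9.

McEwen, J. D. 2026. Unifying spherical convolutions through lifting. arXiv:2610.13892.

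Ocampo, J.; Price, M.; and McEwen, J. D. 2023. Scalable and equivariant spherical CNNs by discrete-continuous (DISCO) convolutions. *ICLR*.

Rakhmanov, E.; Saff, E.; and Zhou, Y. 1994. Minimal discrete energy on the sphere. *Math. Res. Lett.* 1.

Ravanbakhsh, S.; Schneider, J.; and Póczos, B. 2017. Equivariance through parameter-sharing. *ICML*.

Shakerinava, M.; and Ravanbakhsh, S. 2021. Equivariant networks for pixelized spheres. *ICML*.

Shen, Z.; Shen, T.; Lin, Z.; and Ma, J. 2021. PDO-eS²CNNs: Partial differential operator based equivariant spherical CNNs. *AAAI*. arXiv:2104.03584.

Turing, A. M. 1938. Finite approximations to Lie groups. *Ann. of Math.* 39.

Williamson, J.; Jeffrey, N.; and Whiteway, L. 2026. Learning without relearning physical symmetry: an SO(3)-equivariant convolutional network (CNN) on the sphere. arXiv:2610.23821.

## Proof

We use two volume estimates. A subset of $SO(3)$ of diameter $\epsilon$ has measure $O(\epsilon^3)$. For a unit vector $z$, the rotations sending $z$ within $\epsilon$ of $\pm z$ have measure $O(\epsilon^2)$.

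**Proof of Proposition 1.** (a) The identity $T_{g'o}[g\cdot f]=T_o[f]$ gives $F_{g'o}=gF_o$. So $g$ permutes the receptive fields.

(b) The mixed difference of $T_o$ in $x,y$ vanishes unless $x,y\in F_o$. Invariance under $g$ identifies the mixed differences of the pooled output in $x,y$ with those in $gx,gy$.

(c) Let $U$ commute with ReLU. Testing on a basis vector shows that its columns $U_x$ are nonnegative. Testing on a difference of two basis vectors gives $U_x=\mathrm{ReLU}(U_x-U_y)$, so the columns have disjoint supports. By invertibility, each has exactly one nonzero entry. Rescaling coordinates does not change receptive fields, so the proof of (a) applies. ∎

**Lemma 1.** *(a) If $g$ $\delta$-realizes $R$ and $g'$ $\delta'$-realizes $R'$, then $g^{-1}$ $\delta$-realizes $R^{-1}$, and $gg'$ $(\delta+\delta')$-realizes $RR'$.*

*(b) If $A\subset A_1\cup\dots\cup A_q$ and $A_i^{-1}A_i\subset S$ for all $i$, then $\mu(\mathcal R_\delta(A))\le q\,\mu(\mathcal R_{2\delta}(S))$.*

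**Proof.** Part (a) follows from (1) and the triangle inequality. For (b), any $R_i\in\mathcal R_\delta(A_i)$ satisfies $R_i^{-1}\mathcal R_\delta(A_i)\subset\mathcal R_{2\delta}(S)$ by (a), and $\mu$ is invariant. ∎

Let $\Sigma$ be the mean of $p(x)p(x)^T$ over a sampling. It has trace one. We call the sampling *balanced* if all eigenvalues of $\Sigma$ are at least $1/4$.

**Lemma 2.** *Let a finite group $\Gamma$ act on a sampling.*

*(a) If the sampling is not balanced, then $\mu(\mathcal R_\delta(\Gamma))\le C\delta^2$.*

*(b) If it is balanced, and one element $\delta$-realizes both $R$ and $R'$, then $\|R-R'\|\le4\delta$.*

**Proof.** (a) Permuting the samples does not change $\Sigma$. Hence $\|R\Sigma R^T-\Sigma\|\le2\delta$ for $R\in\mathcal R_\delta(\Gamma)$. The smallest eigenvalue is below $1/4$, so the largest exceeds $3/8$. One of these two, say $\kappa$, is therefore at distance at least $1/16$ from both other eigenvalues.

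Let $z$ be a unit eigenvector for $\kappa$. Then $|(\Sigma-\kappa)Rz|\le2\delta$, so the component of $Rz$ orthogonal to $z$ has norm at most $32\delta$. Thus $Rz$ is within $O(\delta)$ of $\pm z$.

(b) The mean of $|(R-R')p(x)|^2$ is at most $4\delta^2$. It equals $\operatorname{tr}\big((R-R')\Sigma(R-R')^T\big)$, which is at least $\|R-R'\|^2/4$. ∎

**Lemma 3.** *If a finite nilpotent group $\Gamma$ of step at most $k$ acts on a sampling, then $\mu(\mathcal R_\delta(\Gamma))\le C_k\delta^2$.*

**Proof.** By Lemma 2(a), we may assume that the sampling is balanced. Let $\mathcal Z$ be the set of rotations in $\mathcal R_{2\delta}(\Gamma)$ with angle at most $1$. Cover $SO(3)$ by $O(1)$ left translates of the set of rotations with angle at most $1/2$. If $R,R'\in\mathcal R_\delta(\Gamma)$ lie in one translate, then $R^{-1}R'\in\mathcal Z$. Hence $\mu(\mathcal R_\delta(\Gamma))\le C\mu(\mathcal Z)$.

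The set $\mathcal Z$ is compact. Choose $R\in\mathcal Z$ with the largest angle $\theta$. We may assume that $\theta>0$, and we let $z$ be a unit vector on its axis. Take any $R'\in\mathcal Z$ with angle $0<\theta'\le\theta$, and let $\alpha$ be the angle between the two axes. Define

$$P=R^{\lfloor1/\theta\rfloor},\qquad Q_0=(R')^{\lfloor1/\theta'\rfloor},\qquad Q_{i+1}=PQ_iP^{-1}Q_i^{-1}.$$

The angles $\psi$ of $P$ and $\psi'$ of $Q_0$ lie in $[1/2,1]$. By Lemma 1(a), elements of $\Gamma$ realize both rotations within $2\delta/\theta'$.

The rotation $Q_k$ is a word of length at most $3\cdot2^k$ in $P$ and $Q_0$. The same word in $\Gamma$ is trivial by nilpotency. So the identity realizes both $Q_k$ and $I$ within $C_k\delta/\theta'$, and Lemma 2(b) gives

$$\|Q_k-I\|\le C_k\delta/\theta'.\tag{3}$$

Put $d_i=|Q_iz-z|$ and $w=Q_i^{-1}z$. Since $Pz=z$,

$$d_{i+1}=|P^{-1}w-w|=2\sin(\psi/2)\,d_i\sqrt{1-d_i^2/4},\qquad d_0=2\sin(\psi'/2)\sin\alpha.$$

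Both $2\sin(\psi/2)$ and $2\sin(\psi'/2)$ lie in $[0.49,1]$. By induction, $d_i\le1$ and $d_i\ge3^{-i-1}\sin\alpha$. With (3), this yields

$$|R'z-z|\le\theta'\sin\alpha\le C_k\delta.$$

Every rotation in $\mathcal Z$ thus moves $z$ by at most $C_k\delta$, and so $\mu(\mathcal Z)\le C_k\delta^2$. ∎

**Proof of Theorem 1.** If $n$ is bounded in terms of $\eta$, split $G$ into at most $n!$ singletons. Lemma 1(b) and Lemma 3 for the trivial group give $\mu(\mathcal R_\delta(G))\le C_\eta\delta^2$, which suffices. So we assume that $n$ is large. Write $d$ for the graph distance, and put $v=|B(x,t)|$.

*Step 1: symmetries that keep $x$ nearby.* Choose a maximal subset $x_1,\dots,x_q$ of the orbit $Gx$ with pairwise distances greater than $2t$. The balls $B(x_i,t)$ are disjoint and each has $v$ samples, so $q\le n/v$. The sets $A_i=\{g:d(gx,x_i)\le2t\}$ cover $G$, and

$$A_i^{-1}A_i\subset S:=\{g\in G:d(gx,x)\le4t\}.$$

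By Lemma 1(b),

$$\mu(\mathcal R_\delta(G))\le\frac nv\,\mu(\mathcal R_{2\delta}(S)).\tag{4}$$

*Step 2: a scale of slow growth.* The set $S$ is symmetric and contains the stabilizer of $x$. Hence $|G|\le n|S|$, however large $G$ is. Put $L=\lfloor(\eta/2)\log_3n\rfloor$, so that $L\ge(\eta/4)\log_3n$ for large $n$.

The product of the ratios $|S^{3^{i+1}}|/|S^{3^i}|$ over $0\le i<L$ is at most $n$. So some $A=S^{3^i}$, with $3^i\le n^{\eta/2}$, satisfies

$$|A^3|\le n^{1/L}|A|\le3^{4/\eta}|A|.$$

The structure theorem gives subgroups $H\triangleleft G_0$ of $G$, with $K'$ depending only on $\eta$. Since $S\subset A$ is covered by $K'$ left cosets of $G_0$, Lemma 1(b) gives

$$\mu(\mathcal R_{2\delta}(S))\le K'\mu(\mathcal R_{4\delta}(G_0)).\tag{5}$$

*Step 3: averaging over $H$.* Since $H\subset A^8$, the orbit $Hx$ lies within $32tn^{\eta/2}$ edges of $x$. For $g\in G_0$, normality gives $Hgx=gHx$, so $Hgx$ lies within the same number of edges of $gx$. Its positions are therefore within

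$$32\,th\,n^{\eta/2}\le32\,n^{-\eta/2}\le1/2$$

of the unit vector $p(gx)$.

Let $\Omega'$ be the set of $H$-orbits in $G_0x$, and let $\bar p(y)$ be the mean position of an orbit $y$. We have shown that $|\bar p(y)|\ge1/2$. So $p'=\bar p/|\bar p|$ makes $\Omega'$ a sampling, on which $G_0/H$ acts.

If $g\in G_0$ $4\delta$-realizes $R$, averaging (1) over an orbit gives $|\bar p(gy)-R\bar p(y)|\le4\delta$. Hence $|p'(gy)-Rp'(y)|\le16\delta$. Lemma 3 on $\Omega'$ now gives

$$\mu(\mathcal R_{4\delta}(G_0))\le\mu(\mathcal R_{16\delta}(G_0/H))\le C_\eta\delta^2.$$

With (4) and (5), this proves the first assertion. For the second, use Proposition 1(a) with $t=1$, and note that $F_o\subset B(x,1)$ for $x\in F_o$. ∎

The next lemma is a quantitative form of Turing's obstruction.

**Lemma 4.** *If a finite group $\Gamma$ acts on a sampling, then $\mu(\mathcal R_\delta(\Gamma))\le C(\delta^2+|\Gamma|\delta^4)$.*

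**Proof.** We may assume that the sampling is balanced and that $\delta\le1/200$. Let $A$ be the set of elements that $\delta$-realize some rotation. It is symmetric and contains $1$. By Lemma 2(b), $\mu(\mathcal R_\delta(\Gamma))\le C|A|\delta^3$. Put $j=\lfloor1/(100\delta)\rfloor$.

Suppose first that $A^j\ne\langle A\rangle$. The Cayley graph of $\langle A\rangle$ then contains a geodesic $g_0,\dots,g_j$. The sets $g_{3i}A$ are disjoint, so $|A|\le3|\Gamma|/j\le C|\Gamma|\delta$. The claim follows in this case.

Otherwise, every element of $\langle A\rangle$ realizes a rotation within $1/100$. Let $P$ be the $n\times3$ matrix with rows $p(x)^T/\sqrt n$. Since $P^TP=\Sigma$, its singular values lie in $[1/2,1]$. If $g$ $\epsilon$-realizes $R$, its permutation matrix satisfies

$$\|U_gP-PR\|\le\epsilon.\tag{6}$$

Let $E$ be the mean of $U_gPP^TU_g^T$ over $\langle A\rangle$. It commutes with these $U_g$, and (6) gives $\|E-PP^T\|\le1/50$. So three eigenvalues of $E$ are at least $1/4-1/50$, and the others are at most $1/50$.

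Let $\Pi$ be the spectral projection for the top three eigenvalues. It commutes with these $U_g$, and

$$\|(I-\Pi)P\|^2=\|(I-\Pi)PP^T(I-\Pi)\|\le1/25.$$

Hence $F=\Pi P$ is an isomorphism from $\mathbb R^3$ onto the range of $\Pi$, with $\|F\|\le1$ and $\|F^{-1}\|\le4$. If $g$ $\delta$-realizes $R$, then $g\in A$, and applying $\Pi$ to (6) gives

$$\|R-F^{-1}U_gF\|\le4\delta.$$

On the range of $\Pi$, the group $\langle A\rangle$ acts as a finite subgroup of $O(3)$. By the classification of such groups, it has a subgroup of index at most $120$ consisting of rotations about one axis. It is therefore covered by $O(1/\delta)$ sets of diameter $\delta$. So $\mathcal R_\delta(\Gamma)$ is covered by $O(1/\delta)$ sets of diameter $12\delta$, and has measure $O(\delta^2)$. ∎

**Proof of Theorem 2.** The component of $x$ has at most $n/m$ images under $G$. So the subgroup preserving it has index at most $n/m$. This subgroup induces a permutation group $\Gamma$ of the component, with $|\Gamma|\le sm$. Lemmas 1(b) and 4 give

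$$\mu(\mathcal R_\delta(G))\le\frac nm\,\mu(\mathcal R_{2\delta}(\Gamma))\le C\,\frac nm\,(\delta^2+sm\delta^4).\qquad∎$$

**Proof of Corollary 1.** The first bound is trivial if $n>\rho^{-4}$, or if $\rho$ is bounded below in terms of $\lambda$ and $\varepsilon$. Otherwise, take $t=\lfloor\rho^{-1+\varepsilon/2}/\lambda\rfloor\ge1$. Then $t\lambda\rho\le\rho^{\varepsilon/2}\le n^{-\varepsilon/8}$ and $|B(x,t)|\ge c_\lambda\rho^{-2+\varepsilon}$. Theorem 1 with $\eta=\varepsilon/8$ gives the first bound. The second follows from Theorem 2, since $m\ge\lfloor1/\rho\rfloor^2/\lambda$. ∎

**Proof of Theorem 3.** Define

$$Y_a=\int\pi(R)^{-1}M_{Ra}\,\pi(R)\,d\mu(R).$$

Then $\|Y_a-M_a\|\le\delta$ for unit $a$, and $\pi(R)Y_a\pi(R)^{-1}=Y_{Ra}$.

Complexify, and let $V_\ell$ be the irreducible representation of degree $\ell$. By assumption, $V_0$ occurs in $\pi$. Choose $\ell$ such that $V_0,\dots,V_\ell$ occur and $V_{\ell+1}$ does not. Then $n\ge(\ell+1)^2$.

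Let $u$ be a unit highest weight vector in a copy of $V_\ell$, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. The map $a\otimes f\mapsto Y_af$ is equivariant, and $(e_1+ie_2)\otimes u$ generates a copy of $V_{\ell+1}$. Hence $(Y_{e_1}+iY_{e_2})u=0$.

For any $R$, the vector $u_R=\pi(R)u$ is therefore annihilated by $Y_{Re_1}+iY_{Re_2}$. So $\|(M_{Re_1}+iM_{Re_2})u_R\|\le2\delta$. Writing $r_R(x)$ for the sine of the angle between $p(x)$ and $Re_3$, this says that

$$\sum_xr_R(x)^2|u_R(x)|^2\le4\delta^2.\tag{7}$$

Let $R$ be the rotation by $\theta\in(0,\pi)$ about $e_2$. The sine of the angle between two lines is the norm of the difference of their projections, so it obeys the triangle inequality. Thus $r_I(x)+r_R(x)\ge\sin\theta$. By (7) and the Cauchy–Schwarz inequality,

$$\sin\theta\,|\langle u,u_R\rangle|\le\sum_x\big(r_I(x)+r_R(x)\big)|u(x)||u_R(x)|\le4\delta.$$

The highest weight matrix coefficient is $\langle u,u_R\rangle=\cos^{2\ell}(\theta/2)$. Choosing $\sin^2(\theta/2)=1/(2\ell+2)$ gives

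$$4\delta\ge\frac2{\sqrt{2\ell+2}}\Big(1+\frac1{2\ell+1}\Big)^{-(2\ell+1)/2}\ge\frac2{\sqrt{\mathrm e\,(2\ell+2)}}.$$

Hence $\ell+1\ge1/(8\mathrm e\delta^2)$, and $n\ge\delta^{-4}/500$. ∎

**Proof of Theorem 4.** The sphere has a partition into $q=O(\rho^{-2})$ cells $D_1,\dots,D_q$ of equal area and diameter at most $\rho$ (Rakhmanov, Saff, and Zhou 1994). Choose rotations $Q_a$ with $Q_ae_3\in D_a$. Put $\Omega=\{1,\dots,q\}\times\Lambda$ and $p(a,x)=Q_ax$.

Fix $R$. The areas of the sets $RD_a\cap D_b$ form a multiple of a doubly stochastic matrix. By Birkhoff's theorem, some permutation $\tau$ satisfies $RD_a\cap D_{\tau a}\ne\emptyset$ for all $a$.

The rotation $Q_{\tau a}^{-1}RQ_a$ moves $e_3$ by at most $2\rho$. Composing it with the shortest rotation that brings the image back to $e_3$ shows that it is within $2\rho$ of some $Z(\gamma)$. Round $\gamma$ to the nearest multiple $\gamma_a$ of $2\pi/(8k)$. Points of $\Lambda$ are within $k\rho$ of the axis, so rounding moves them by less than $\rho$. Hence

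$$g(a,x)=(\tau a,\ Z(\gamma_a)x)$$

$3\rho$-realizes $R$. It permutes the copies and shifts each one in longitude, so $T$ is exactly equivariant under $g$. ∎

For Theorem 5, we first build a representation without asking for a fixed signal.

**Lemma 5.** *For every integer $j\ge1$, there are a sampling $\Omega_j$ with $8j+4$ samples and a continuous orthogonal representation $\pi_j$ on $\mathbb R^{\Omega_j}$ such that every $\pi_j(R)$ realizes $R$ within $Cj^{-1/2}$.*

**Proof.** Put $\epsilon=j^{-1/2}$. Let $J_a$ be the Hermitian spin matrices on $V_j$, with weight basis $|m\rangle$ for $-j\le m\le j$. Let $\pi_j$ be the representation on $V_j\oplus V_j$, and put $Y_a=(J_a\oplus-J_a)/j$. Then $\pi_j(R)Y_a\pi_j(R)^{-1}=Y_{Ra}$.

It suffices to find commuting Hermitian matrices $M_1,M_2,M_3$ with $\sum M_i^2=I$ and $\|M_i-Y_{e_i}\|=O(\epsilon)$. Indeed, take a joint orthonormal eigenbasis together with its multiples by $\sqrt{-1}$. This is a real orthonormal basis with $8j+4$ elements. The joint eigenvalues give positions on the sphere, and (2) follows from the triangle inequality.

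*Step 1: a weighted shift.* Put $u_m=(|m\rangle,0)$, $v_m=(-1)^m(0,|{-m}\rangle)$ and $\theta_m=\arccos(m/j)$. Let $\Theta$ multiply $u_m$ and $v_m$ by $\theta_m$. Then $Y_{e_3}=\cos\Theta$. The operator $Y_+=Y_{e_1}+iY_{e_2}$ satisfies

$$Y_+u_m=b_mu_{m+1},\qquad Y_+v_m=b_{m-1}v_{m-1},\qquad b_m=\frac{\sqrt{(j-m)(j+m+1)}}{j}.$$

Let $U$ be the unitary cyclic shift

$$u_{-j}\to\dots\to u_j\to v_j\to\dots\to v_{-j}\to u_{-j}.$$

Both $b_m^2$ and $b_{m-1}^2$ are within $2/j$ of $\sin^2\theta_m$. Hence $\|Y_+-U\sin\Theta\|\le\sqrt2\,\epsilon$.

*Step 2: windows.* Consecutive $\theta_m$ differ by $O(\epsilon)$. We can therefore split the indices into consecutive windows, on each of which $\theta_m$ varies by at least $\epsilon$ and at most $O(\epsilon)$. To do so, close a window as soon as the variation reaches $\epsilon$, and merge any remainder into the last window.

Consider a window $\{m,\dots,m+w\}$, where $w\ge1$, and let $\sigma$ be the largest value of $\sin\theta$ on it. Integrating the sine gives $w\epsilon^2=w/j\ge\epsilon(\sigma-C\epsilon)$. Thus

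$$\sigma/w=O(\epsilon).\tag{8}$$

*Step 3: gradual exchange.* In this window, for $0\le r\le w$, put $t_r=\pi r/(2w)$ and

$$\xi_r=\cos t_r\,u_{m+r}+\sin t_r\,v_{m+w-r},\qquad\zeta_r=-\sin t_r\,u_{m+r}+\cos t_r\,v_{m+w-r}.$$

These vectors form an orthonormal basis of the window's subspace. Let $V$ rotate the plane of $(u_{m+r},v_{m+w-r})$ by $\pi/(2w)$ for $r<w$, and fix it for $r=w$. Do this in every window. Since $V$ and $\Theta$ preserve the window subspaces, (8) gives $\|(V-I)\sin\Theta\|=O(\epsilon)$.

The unitary $U'=UV$ sends $\xi_r$ to $\xi_{r+1}$ and $\zeta_r$ to $\zeta_{r+1}$ for $r<w$. It sends $\xi_w=v_m$ to $\zeta_0$ of the previous window, or to $\xi_0$ of the same window if this is the first. It sends $\zeta_w=-u_{m+w}$ to $-\xi_0$ of the next window, or to $-\zeta_0$ of the same window if this is the last.

So $U'$ preserves the span of the $\zeta$'s of one window and the $\xi$'s of the next. It also preserves the span of the first window's $\xi$'s, and that of the last window's $\zeta$'s. These subspaces form an orthogonal decomposition.

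On each of them, let $\Theta'$ be the scalar $\theta_m$, for some index $m$ in a window that the subspace meets. Then $\Theta'$ commutes with $U'$. It also preserves each window subspace, where both $\Theta$ and $\Theta'$ are within $O(\epsilon)$ of one scalar. Define

$$M_3=\cos\Theta',\qquad M_1+iM_2=U'\sin\Theta'.$$

These Hermitian matrices commute, and their squares sum to $I$. We have $\|M_3-Y_{e_3}\|=O(\epsilon)$, and

$$\|U'\sin\Theta'-Y_+\|\le\|\sin\Theta'-\sin\Theta\|+\|(V-I)\sin\Theta\|+\|U\sin\Theta-Y_+\|=O(\epsilon).\qquad∎$$

**Proof of Theorem 5.** Take $\Omega_j$ and $\pi_j$ from Lemma 5, with $j=\lceil C^2\delta^{-2}\rceil$. Put $\Omega=\Omega_j\times\Omega_j$, and give $(x,y)$ the position of $x$. Then $n=(8j+4)^2=O(\delta^{-4})$.

The position operators on $\Omega$ are $M_a\otimes I$, so $\pi_j\otimes\pi_j$ satisfies (2) with error at most $\delta$. This representation fixes $\sum_x\mathbf 1_x\otimes\mathbf 1_x$, where $\mathbf 1_x$ is the indicator of $x$.

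For each $x$, choose an orthogonal matrix $O_x$ that sends $\mathbf 1_x$ to the positive constant unit vector of $\mathbb R^{\Omega_j}$. The block matrix $O=\bigoplus_xO_x$ commutes with every $M_a\otimes I$, and it sends the fixed vector to a constant signal. Hence $\pi=O(\pi_j\otimes\pi_j)O^{-1}$ has all the required properties. ∎
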